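\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eop}{\hfill$\blacksquare$}
\begin{document}

\title{Event-Triggered Fixed-Time Practical Consensus from Relative Outputs for Nonlinear Multiagent Systems with Unknown Orders and Subcritical Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies leader-follower consensus for nonlinear multiagent systems (MASs) in which each follower measures one scalar, the weighted sum of its relative outputs, and sends no messages. The followers are perturbed integrator chains whose orders, control gains, control directions and nonlinearities are unknown and may differ. We assume that the directed graph is uniformly rooted at the leader at every instant, that the weights, control gains and leader signal are bounded and Lipschitz, and that the gains stay away from zero. The nonlinearities may grow superlinearly in the unmeasured states, but more slowly than certain critical powers. For followers with distinct labels, we construct an event-triggered controller that brings every local consensus error into a prescribed interval by a prescribed time, from every initial state. States and inputs remain bounded, inter-event times have a positive lower bound, and sufficiently small continuous measurement noise is tolerated. These bounds and the noise margin depend on the plant and on the size of the initial state. The result concerns feasibility, and the gains it uses can be very large.
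\end{abstract}

\section{Introduction}
In tracking consensus, a group of followers must reproduce the output of a leader by using local information. The task is hardest when the dynamics are uncertain, the states are not measured, and the inputs can change only at isolated instants. Zhou, Wang, Chen and Wang \cite{zhou} considered this combination for strict-feedback MASs. Their theorem asserts bounded signals and convergence of the local consensus errors to prescribed intervals in fixed time, and they also argue that Zeno behavior is absent. Their followers have a common known order and unit control gain, and they use absolute outputs as well as state information from their neighbors. The analysis rests on radial basis function approximations with uniformly bounded error. If such an approximation holds on the whole state space, the nonlinearities are bounded. Otherwise the conclusion is conditional on the state remaining in the approximation set.

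Funnel control \cite{irs} and prescribed performance control avoid approximation. They have been applied to high-order MASs on directed graphs in \cite{br}, and to agents of different orders in \cite{kr}, but these designs measure relative states or the agent's own state. The output-based results of Lee et al.\ \cite{lee} and of Peng and Huang \cite{peng} concern relative degree one. The recent event-triggered designs \cite{gkes} and \cite{sbevent} treat single integrators and first-order plants. For a single plant of higher order, tracking without output derivatives is obtained in \cite{wangliu,sbfilter}. Global output feedback requires some restriction on the nonlinearities \cite{mpd}, although certain superlinear terms can be admitted \cite{qianlin}.

Closest to our information pattern are the protocols that exchange no controller states. Grip, Saberi and Stoorvogel \cite{grip} synchronize minimum-phase agents, including a class of nonlinear ones, from relative outputs. Their design uses the relative degree and information about the graph. The adaptive protocols of \cite{lv,ssn} dispense with graph information and rely on a linear agent model. The nonlinear design of \cite{lvnn} uses neural networks and the agent's own output. Several of the works above achieve exact asymptotic convergence or admit internal dynamics, which we do not consider. To our knowledge, however, none gives a global guarantee of prescribed time and accuracy for unknown high-order nonlinear followers from relative outputs alone, even with continuously updated inputs.

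The obstacle is that a follower cannot tell its own motion from that of its neighbors. When it raises its gain, it produces a faster transient, which may force its neighbors to raise theirs. On a directed cycle this escalation might never end. We give a design for which it does end. The contributions, all under Assumptions 1--3 below, are the following.
\begin{enumerate}
\item The conclusions of \cite{zhou} are obtained for every initial state, with a settling time chosen by the user, for unknown nonlinearities of subcritical growth. The leader need only be bounded and Lipschitz.
\item A follower uses its scalar consensus error and its label. It needs no absolute output, derivative or communication. It does not know its order, the size or sign of its control gain, the number of agents, or the graph, which may vary in time.
\item The inputs are piecewise constant with a positive minimum inter-event time. This time and a positive noise margin are uniform over bounded sets of initial states.
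\end{enumerate}

Several ingredients are classical. Searching through a list of controllers is due to M{\aa}rtensson \cite{mart}, and switching on error thresholds to meet a transient specification is due to Miller and Davison \cite{md}. Our local law is of act-and-wait type \cite{insp}, and the large gain margins of periodic controllers are known from \cite{fg}. Closing loops on separated scales by means of principal minors goes back to Fisher and Fuller \cite{ff}. Lemma 2 is a higher-order estimate in the spirit of Nagumo \cite{nag}. The new step is to tie accuracy and speed to one integer, the \emph{level}, so that the separation arises online without coordination. Agents at lower levels are slow, agents at higher levels have almost constant errors, and both facts hold even when those agents are using wrong controllers.

Section II states the problem and two lemmas. Section III describes the controller, and Section IV proves the main theorem. Section V gives examples, and Section VI concludes.

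\section{Problem Description}
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. Lipschitz functions of time are globally Lipschitz on $[0,\infty)$.

\subsection{Graph Theory}
Node $0$ is the leader and nodes $1,\dots,N$ are the followers. The edge from $j$ to follower $i$ has weight $a_{ij}(t)\ge0$, with $a_{ii}=0$. Define $H(t)\in\mathbb{R}^{N\times N}$ by $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $j\ne i$. If $y_j$ is the output of node $j$, the local consensus errors are
\begin{equation}\label{gamma}
\gamma_i=\sum_{j=0}^Na_{ij}(t)(y_i-y_j),\qquad \gamma=H(t)(y-y_0\mathbf 1),
\end{equation}
where $y=[y_1,\dots,y_N]^T$ and $\mathbf 1=[1,\dots,1]^T$.

\emph{Assumption 1:} The weights are bounded and Lipschitz. There is $\underline a>0$ such that, at each time, every follower can be reached from the leader along edges of weight at least $\underline a$.

For a set $F$ of followers and $i\notin F$, define the Schur complement
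\begin{equation}\label{mu}
\mu_{i,F}=H_{ii}-H_{iF}H_{FF}^{-1}H_{Fi},\qquad \mu_{i,\emptyset}=H_{ii}.
\end{equation}
The next lemma collects standard properties of M-matrices.

\emph{Lemma 1:} Under Assumption 1 there is $c_0\ge1$ such that $\|H_{FF}(t)^{-1}\|\le c_0$ for all $t$ and all nonempty $F$. Moreover, every $\mu_{i,F}$ is Lipschitz and takes values in $[1/c_0,c_0]$.

\emph{Proof:} Let $\bar a$ bound the weights. The matrices generated by weights in $[0,\bar a]$ with the stated reachability property form a compact set. Take $H$ in this set and $\lambda\ge0$, and suppose that $(H_{FF}+\lambda I)q=0$ with $q\ne0$. Extend $q$ by zero to the other nodes, including the leader. After a change of sign we have $\max_jq_j>0$. At a maximizer $i$,
\[
\sum_{j=0}^Na_{ij}(q_i-q_j)+\lambda q_i=0
\]
is a sum of nonnegative terms. Hence every $j$ with $a_{ij}>0$ is also a maximizer. Following a path back to the leader gives $q_0>0$, which is false.

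Thus $\det(H_{FF}+\lambda I)$ has no zero with $\lambda\ge0$. It is positive for large $\lambda$, so $\det H_{FF}>0$. By compactness, all principal minors lie in a compact subset of $(0,\infty)$. The claims follow from Cramer's rule and from the fact that $\mu_{i,F}$ is the quotient of the minors indexed by $F\cup\{i\}$ and $F$. \eop

\subsection{System Description}
Follower $i$ has order $n_i\ge1$ and obeys
\begin{align}
\dot x_{i,m}&=x_{i,m+1}+f_{i,m}(t,x),\quad 1\le m<n_i,\nonumber\\
\dot x_{i,n_i}&=b_i(t)u_i+f_{i,n_i}(t,x),\qquad y_i=x_{i,1}.\label{plant}
\end{align}
Here $x$ collects the states of all followers. The functions $f_{i,m}$ are continuous, and locally Lipschitz in $x$. The only measurement available to follower $i$ is
\begin{equation}\label{meas}
\tilde\gamma_i(t)=\gamma_i(t)+\nu_i(t),
\end{equation}
where $\nu_i$ is a continuous noise signal.

\emph{Assumption 2:} The leader output $y_0$ is bounded and Lipschitz. Each $b_i$ is Lipschitz, and $0<\underline b\le|b_i(t)|\le\bar b$.

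\emph{Assumption 3 (subcritical growth):} For all $R,\vartheta>0$ there is $C_{R,\vartheta}$ such that
\begin{equation}\label{growth}
|f_{i,m}(t,x)|\le C_{R,\vartheta}+\vartheta\sum_{j=2}^m|x_{i,j}|^{m/(j-1)}
\end{equation}
for all $i$, $m$, $t\ge0$ and all $x$ with $\|y\|\le R$.

The controller knows none of the constants in these assumptions. For $m=1$ the sum in \eqref{growth} is empty. Growth in the outputs is unrestricted. All exponents in \eqref{growth} exceed one, so linear growth in $x_{i,2},\dots,x_{i,m}$ is admitted with any unknown continuous output-dependent rate.

\textbf{Remark 1:} A global theorem cannot cover all smooth nonlinearities. We recall the argument of \cite{mpd}. Take one follower with $\gamma=y=x_1$ and
\[
\dot x_1=x_2,\qquad \dot x_2=u+(1+x_2^2)^{q/2},\qquad q>2.
\]
Consider any output feedback with the following local boundedness property: there are $U,\rho,t_0>0$ such that, if $y(0)=0$, then $|u|\le U$ for as long as $t\le t_0$ and $|y|\le\rho$. Let $x(0)=(0,a)$ with $a>0$ and $a^q\ge2U$. During that period $\dot x_2\ge x_2^q/2$, and therefore
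\[
t\le\frac{2a^{1-q}}{q-1},\qquad 0\le y\le\frac{2a^{2-q}}{q-2}.
\]
For large $a$ these bounds are smaller than $t_0$ and $\rho$, so the solution escapes in finite time. In particular, the exponent $2$ that \eqref{growth} gives for $m=j=2$ cannot be raised for such controllers.

\subsection{An A Priori State Estimate}
The following lemma takes the place of function approximation. It bounds the unmeasured states under any bounded input, provided that the outputs have stayed bounded.

\emph{Lemma 2:} Let Assumptions 2 and 3 hold and let $R>0$. There is $K\ge1$ with the following property. Let $U\ge1$ and $t\ge1/U$. If a solution of \eqref{plant} satisfies $\|y\|\le R$ and, almost everywhere, $|u_i|\le U$ on $[t-1/U,t]$, then
\begin{equation}\label{apriori}
|x_{i,m}(t)|\le(KU)^{m-1},\qquad 2\le m\le n_i.
\end{equation}

\emph{Proof:} It suffices to treat one follower, of order $n\ge2$, and we omit its index. By equivalence of norms there is $c>0$ such that every polynomial $\pi(r)=\sum_{m=2}^n\alpha_mr^{m-1}/(m-1)!$ satisfies $\max_{[-1,0]}|\pi|\ge c\max_m|\alpha_m|$. Rescaling $r$ gives
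\begin{equation}\label{poly}
\max_{[-\Lambda,0]}|\pi|\ge c\Lambda\max_m|\alpha_m|,\qquad\Lambda\ge1.
\end{equation}
Fix $\Lambda\ge1$ with $c\Lambda\ge2R+2$, and put $Q=\ee^\Lambda+1$. Choose $\vartheta>0$, and then $K\ge\Lambda$, so that
\begin{equation}\label{Kchoice}
\vartheta nQ^n+\frac{C_{R,\vartheta}+\bar b}{K}\le\frac{\ee^{-\Lambda}}{2\Lambda}.
\end{equation}

Suppose that $\rho=\max_{m\ge2}|x_m(t)|^{1/(m-1)}>KU$. Since $\Lambda/\rho<1/U$, we may define, for $r\in[-\Lambda,0]$,
\begin{align*}
\omega_1(r)&=x_1(t+r/\rho)-x_1(t),\\
\omega_m(r)&=\rho^{1-m}x_m(t+r/\rho),\qquad 2\le m\le n.
\end{align*}
Then $\|\omega(0)\|=1$ and $\omega'=A\omega+\phi$. Here $A$ is the upper shift matrix, $\phi_m=\rho^{-m}f_m$ for $m<n$, and $\phi_n=\rho^{-n}(f_n+bu)$.

Follow the solution backward from $r=0$. As long as $\|\omega(r)-\ee^{Ar}\omega(0)\|\le1$, we have $\|\omega\|\le Q$. Because $\rho^{-m}|x_j|^{m/(j-1)}=|\omega_j|^{m/(j-1)}$, condition \eqref{growth} then bounds $\|\phi\|$ by the left side of \eqref{Kchoice}. Variation of constants gives
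\[
\|\omega(r)-\ee^{Ar}\omega(0)\|\le\Lambda\ee^\Lambda\,\frac{\ee^{-\Lambda}}{2\Lambda}=\frac12.
\]
By continuity this holds on all of $[-\Lambda,0]$. The first component of $\ee^{Ar}\omega(0)$ is a polynomial as in \eqref{poly} with $\max_m|\alpha_m|=1$. Hence $|\omega_1(r)|>2R$ for some $r$, which contradicts $\|y\|\le R$. \eop

\section{Adaptive Controller Design}
We begin with a finite-memory observer for a trial order $n\ge1$. Let $A$ be the $n\times n$ upper shift matrix and let $B=[0,\dots,0,1]^T$. Let $V$ be the matrix with rows
\[
\big[1,\ j,\ j^2/2!,\ \dots,\ j^{n-1}/(n-1)!\big],\qquad j=0,\dots,n-1.
\]
It is a Vandermonde matrix with scaled columns, so it is invertible. Its row $j$ is the first row of $\ee^{Aj}$. Given a scalar signal $e$, a starting time $\tau$ and a period $h$, the observer computes
\begin{equation}\label{obs}
\hat\zeta=V^{-1}\big[e(\tau),e(\tau+h),\dots,e(\tau+(n-1)h)\big]^T.
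\end{equation}
For an unforced integrator chain with output $e$, this is the state at time $\tau$ when time is measured in units of $h$.

Next put $P=2n-1$, $\Phi=\ee^{AP}$ and $\Gamma=[\Gamma_0,\dots,\Gamma_{n-1}]$, where
\begin{equation}\label{Gam}
\Gamma_j=\int_{n-1+j}^{n+j}\ee^{A(P-r)}B\,dr.
\end{equation}
We have $\Gamma_j=(\int_0^1\ee^{Ar}dr)\,\ee^{A(n-1-j)}B$. The first factor is unit upper triangular, and the vectors $\ee^{Aj}B$ are the rows of $V$ with their entries reversed. Thus $\Gamma$ is invertible.

\subsection{Control Design}
The user selects a settling time $T_0>0$, accuracies $\kappa_i>0$ and triggering thresholds $\xi_i>0$.

\emph{Step 1 (scales):} Fix nonincreasing sequences $\epsilon_k,h_k\in(0,1]$, $k\ge1$, common to all followers, with $\sum_k\epsilon_k\le3/5$. Put
\[
\delta_k=2^{-k}\epsilon_k,\qquad U_k=h_k^{-k}.
\]
We require that, for all sufficiently large $k$,
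\begin{equation}\label{scales}
\sum_{l>k}\epsilon_l\le\delta_k,\qquad h_kU_{k-1}\le\delta_k.
\end{equation}
For example, $\epsilon_k=2^{-k^2}$ and $h_k=2^{-(k+1)!}$ satisfy \eqref{scales} for $k\ge3$. Indeed, the left sides are then at most $2^{-k^2-2k}$ and $2^{-2\cdot k!}$.

The sequence $U_k\ge1$ is nondecreasing and tends to infinity. The first condition in \eqref{scales} implies that $2^{k(k-1)/2}\epsilon_k$ is bounded. Hence, for each fixed $n$ and all large $k$,
\begin{equation}\label{small}
h_k\le\delta_k,\qquad\epsilon_k^{1+1/n}\le\delta_k.
\end{equation}

\emph{Step 2 (levels and guesses):} Follower $i$ has a list of positive integers $k_{i,0}<k_{i,1}<\cdots$, called levels. The lists of any two followers must have only finitely many common entries. One choice is $k_{i,p}=2^{i-1}(2p+1)$, which uses only the label $i$. We also fix a sequence of guesses $(\hat n_p,\sigma_p)$, $p\ge0$, for the order and the control direction. Every element of $\{1,2,\dots\}\times\{-1,1\}$ must occur in it infinitely often.

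\emph{Step 3 (stages):} Let $\chi(t)=\max\{0,1-t/T_0\}$ and
\begin{equation}\label{eta}
\eta_i(t)=\tilde\gamma_i(t)-\chi(t)\tilde\gamma_i(0).
\end{equation}
Stage $p$ of follower $i$ is the interval $[s_{i,p},s_{i,p+1})$, where $s_{i,0}=0$. During this stage the follower has level $k=k_{i,p}$ and monitors $e_i(t)=\eta_i(t)-\eta_i(s_{i,p})$. The stage ends at
\begin{equation}\label{switch}
s_{i,p+1}=\inf\{t>s_{i,p}:|e_i(t)|\ge\kappa_i\epsilon_k\},
\end{equation}
with $\inf\emptyset=\infty$. Each stage has positive length, because $e_i$ is continuous in it and starts from zero.

\emph{Step 4 (nominal input):} In stage $p$, write $k=k_{i,p}$, $h=h_k$ and $n=\hat n_p$. Divide the stage into cycles of length $Ph$, starting at $s_{i,p}$. In a cycle that starts at $\tau$, the follower first sets $w_i=0$ on $[\tau,\tau+(n-1)h)$ and applies \eqref{obs} to $e_i$. It then computes
\begin{equation}\label{v}
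v=[v_0,\dots,v_{n-1}]^T=\Gamma^{-1}\Phi\hat\zeta.
\end{equation}
On $[\tau+(n-1+j)h,\tau+(n+j)h)$, for $j=0,\dots,n-1$, it sets
\begin{equation}\label{w}
w_i(t)=\operatorname{sat}_{U_k}\!\Big(-\frac{\sigma_pv_j}{k\,h^n}\Big),
\end{equation}
where $\operatorname{sat}_U$ is the projection onto $[-U,U]$. The current cycle is abandoned when the stage ends.

\subsection{Event-Triggered Controller}
We use a sampled form of the fixed-threshold rule of \cite{xing}, which is also the rule in \cite{zhou}. The \emph{ticks} of stage $p$ are the times $s_{i,p}+jh<s_{i,p+1}$ with $j\ge1$. The start of a stage is not a tick. We set $u_i(0)=0$ and hold $u_i$ constant except at ticks, where
\begin{equation}\label{trigger}
u_i(t)=\begin{cases}w_i(t),&|w_i(t)-u_i(t^-)|\ge\xi_i,\\ u_i(t^-),&\text{otherwise.}\end{cases}
\end{equation}
An event is a tick at which the first case occurs. By construction, $|u_i|\le U_k$ for as long as the level of follower $i$ is at most $k$. Also, $|u_i-w_i|<\xi_i$ from the first tick of a stage until that stage ends.

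The closed-loop solution is constructed uniquely from one tick or stage change to the next. This gives a maximal interval $[0,t_{\max})$ whose compact subintervals meet only finitely many stages. If $t_{\max}<\infty$, then $x$ is unbounded or some follower has infinitely many stages. Indeed, in any other case the inputs are constant near $t_{\max}$, the state has a limit there, and the construction continues.

\textbf{Remark 2:} Private randomness can replace the labels. Let each $k_{i,p}$ be drawn independently and uniformly from $\{2^p,\dots,2^{p+1}-1\}$. Two followers agree in block $p$ with probability $2^{-p}$. By the Borel--Cantelli lemma, the requirement of Step 2 holds almost surely.

\section{Stability Analysis}
\textbf{Theorem:} Let the MAS \eqref{plant} satisfy Assumptions 1--3. Choose any $T_0,\kappa_i,\xi_i>0$ and apply the controller of Section III. For every $X>0$ there are $M,\bar\nu>0$ and an integer $\bar k$ such that the following statements hold whenever $\|x(0)\|\le X$ and the continuous noise satisfies $\sup_t\|\nu(t)\|\le\bar\nu$.
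\begin{enumerate}
\item The solution exists on $[0,\infty)$, no level exceeds $\bar k$, and $\|x\|$, $\|u\|$ and $\|w\|$ are bounded by $M$.
\item For every $i$ and all $t\ge0$,
\begin{equation}\label{perf}
|\gamma_i(t)-\chi(t)\gamma_i(0)|<\kappa_i.
\end{equation}
Hence, for all $t\ge T_0$, we have $|\gamma_i(t)|<\kappa_i$ and $|y_i(t)-y_0(t)|\le\|H(t)^{-1}\|\max_j\kappa_j$.
\item Any two events of one follower are at least $h_{\bar k}$ apart.
\end{enumerate}
The controller does not depend on $X$. In the absence of noise, the result therefore applies to every initial state.

\textbf{Proof:} Fix $X$. Assume throughout that
\[
\|\nu(t)\|\le\nu^*:=\tfrac15\min_i\kappa_i\epsilon_{k_{i,0}}.
\]
Constants denoted by $C$, those implied by $O(\cdot)$, and the meaning of ``large $k$'' may depend on $X$, the plant, the graph, the leader and the design data. They do not depend on $k$, on time, or on the particular initial state and noise. We work on $[0,t_{\max})$.

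\emph{Part 1: Bounds enforced by the stages.} We have $\eta_i(0)=0$, and the levels of follower $i$ are distinct. Summing \eqref{switch} over its stages gives $|\eta_i|\le3\kappa_i/5$. Since
\[
\gamma_i(t)-\chi(t)\gamma_i(0)=\eta_i(t)-\nu_i(t)+\chi(t)\nu_i(0)
\]
and $2\nu^*<2\kappa_i/5$, inequality \eqref{perf} holds on $[0,t_{\max})$. Moreover,
\begin{equation}\label{etaH}
\eta=Hy+d+\nu,\qquad d=-y_0H\mathbf 1-\chi\tilde\gamma(0),
\end{equation}
where $d$ is bounded and Lipschitz, with both constants at most $C$. Lemma 1 gives a constant $R$ such that $\|y\|\le R$. Let $K$ be the constant of Lemma 2 for this $R$.

Suppose that follower $j$ has a level above $k$ at time $t_1$. We sum \eqref{switch} from the start of its current stage and use \eqref{scales}. For large $k$ this gives
\begin{equation}\label{frozen}
|\eta_j(t)-\eta_j(t_1)|\le2\kappa_j\delta_k,\qquad t\ge t_1.
\end{equation}

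\emph{Part 2: Followers at lower levels.} Before the first tick or stage change in the network, $u=0$. During this time, and while $\|x\|\le X+1$, we have $\|\dot x\|\le C$ and hence $|\eta_i(t)|\le Ct+2\nu^*$. Since $2\nu^*<\kappa_i\epsilon_{k_{i,0}}$, there is a constant $t_*\in(0,1]$ with the following properties. The solution exists on $[0,t_*]$, satisfies $\|x\|\le X+1$ there, and has no tick or stage change there.

Let $k$ be so large that $U_{k-1}\ge1/t_*$. If $t\ge t_*$ and follower $j$ has a level below $k$ throughout $[0,t)$, Lemma 2 gives
\begin{equation}\label{slowstate}
|x_{j,m}(t)|\le(KU_{k-1})^{m-1},\qquad2\le m\le n_j.
\end{equation}
The function $f_{j,1}$ is bounded for $\|y\|\le R$. Thus, at almost all such times,
\begin{equation}\label{slow}
|\dot y_j(t)|\le CU_{k-1}.
\end{equation}
For $n_j=1$, this follows directly from $|u_j|\le U_{k-1}$.

\emph{Part 3: The main claim.} Call a stage of follower $i$ \emph{correct} if its guess is $(n_i,\operatorname{sgn}b_i)$. We claim that there is $k^*$ such that a correct stage of level $k\ge k^*$ cannot end before $t_{\max}$, provided that $\sup_t\|\nu(t)\|\le\delta_k$.

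Suppose that such a stage starts at $s$ and ends at $s'<t_{\max}$. For large $k$, it is not the initial stage, so $s>t_*$, and $k$ belongs to no other follower's list. Write $n=n_i$, $h=h_k$, $\epsilon=\epsilon_k$ and $\delta=\delta_k$. On $[s,s']$ put
\[
e=\eta_i-\eta_i(s),\qquad z_m=h^{m-1}x_{i,m},\quad2\le m\le n.
\]
By \eqref{slowstate} and \eqref{scales}, for large $k$,
\begin{equation}\label{init}
e(s)=0,\qquad|z_m(s)|\le(K\delta)^{m-1}\le K\delta<\epsilon.
\end{equation}
Since $|e(s')|=\kappa_i\epsilon$, there is a first time $s''\in(s,s']$ at which
\begin{equation}\label{exit}
\max\{|e|/\kappa_i,|z_2|,\dots,|z_n|\}=\epsilon.
\end{equation}

We record three facts on $[s,s'')$. First, every exponent in \eqref{growth} is at least $1+1/n$. Taking $\vartheta=1$ and using \eqref{small}, we get
\begin{equation}\label{fsmall}
h^m|f_{i,m}|\le Ch+n\epsilon^{1+1/n}=O(\delta).
\end{equation}
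Second, $|e|\le\kappa_i$ gives $\|v\|\le C$. For large $k$ we have $Ch^{-n}\le h^{-k}$, so the saturation in \eqref{w} is inactive. Third,
\begin{equation}\label{hold}
h^n|u_i-w_i|=O(\delta).
\end{equation}
From the first tick on, this follows from $|u_i-w_i|<\xi_i$ and \eqref{small}. Before that tick, $|u_i|\le U_{k-1}$ and $w_i=0$, so it follows from \eqref{scales}. For $n=1$, the identity $w_i=0$ used here comes from $e(s)=0$.

\emph{Part 4: Reduction of the network to a scalar gain.} Let $F(t)$ and $S(t)$ be the sets of followers with levels above and below $k$, respectively. Together they contain every follower except $i$. Levels never decrease, so $F(t)$ changes at most $N-1$ times. Put $\mu(t)=\mu_{i,F(t)}(t)$.

Let $s\le t_1<t_2\le s''$ with $t_2-t_1\le Ph$, and suppose that $F$ is constant on $[t_1,t_2)$. Write $\Delta$ for increments from $t_1$ to $t_2$. By \eqref{etaH}, the Lipschitz bounds and the noise bound,
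\[
\Delta\eta=H(t_1)\Delta y+O(\delta).
\]
By \eqref{slow} and \eqref{scales}, $\Delta y_S=O(hU_{k-1})=O(\delta)$. By \eqref{frozen}, $\Delta\eta_F=O(\delta)$. With $H$ evaluated at $t_1$, the rows indexed by $F$ and by $i$ become
\begin{align*}
H_{FF}\Delta y_F+H_{Fi}\Delta y_i&=O(\delta),\\
H_{iF}\Delta y_F+H_{ii}\Delta y_i&=\Delta e+O(\delta).
\end{align*}
Eliminating $\Delta y_F$ with Lemma 1, we obtain
\begin{equation}\label{schur}
\Delta e=\mu(t_1)\Delta y_i+O(\delta).
\end{equation}
This also holds when $F$ is empty. The guesses of the other followers have played no role.

\emph{Part 5: One cycle.} Define
\[
\zeta(t)=[e(t),\ \mu(t)z_2(t),\ \dots,\ \mu(t)z_n(t)]^T.
\]
Consider a cycle that starts at $\tau\in[s,s'')$. For $0\le r\le P$ with $\tau+hr\le s''$, let
\[
Y_1(r)=y_i(\tau+hr)-y_i(\tau),\qquad Y_m(r)=z_m(\tau+hr),
\]
where $2\le m\le n$. Let $\bar v(r)=0$ for $r<n-1$, and let $\bar v(r)=v_j$ on $[n-1+j,n+j)$. The guess is correct and $b_i(\tau+hr)=b_i(\tau)+O(h)$. Thus \eqref{plant}, \eqref{w}, \eqref{fsmall} and \eqref{hold} give
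\begin{equation}\label{Y}
Y'=AY-\frac{|b_i(\tau)|}{k}B\bar v+O(\delta).
\end{equation}

We first derive a bound that holds for every cycle. Put $D=\|\zeta(\tau)\|+\delta$. Split the cycle at the changes of $F$ and apply \eqref{schur} on each of the at most $N$ pieces. This gives
\begin{equation}\label{ecrude}
|e(\tau+hr)|\le|e(\tau)|+2Nc_0\max_{[0,r]}|Y_1|+C\delta.
\end{equation}
We have $\|Y(0)\|\le c_0D$, so \eqref{Y} gives $Y=O(D)$ for $r\le n-1$. By \eqref{ecrude}, the samples in \eqref{obs} are $O(D)$, and hence so is $\bar v$. A second use of \eqref{Y} and \eqref{ecrude} now yields
\begin{equation}\label{crude}
\|\zeta(t)\|\le C(\|\zeta(\tau)\|+\delta)
\end{equation}
for $\tau\le t\le\min\{\tau+Ph,s''\}$.

Call the cycle \emph{regular} if $\tau+Ph\le s''$ and $F$ is constant on $[\tau,\tau+Ph]$. For a regular cycle, put
\[
Z(r)=\mu(\tau)Y(r)+[e(\tau),0,\dots,0]^T,\quad g=\frac{\mu(\tau)|b_i(\tau)|}{k}.
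\]
The first column of $A$ is zero, so
\begin{equation}\label{Z}
Z(0)=\zeta(\tau),\qquad Z'=AZ-gB\bar v+O(\delta).
\end{equation}
Furthermore, $\zeta(\tau+hr)=Z(r)+O(\delta)$. For the first component this is \eqref{schur}. For the others it follows from $|z_m|\le1$ and the Lipschitz continuity of $\mu_{i,F}$.

For $r\le n-1$, \eqref{Z} gives $Z(r)=\ee^{Ar}\zeta(\tau)+O(\delta)$. The vector of samples is therefore $V\zeta(\tau)+O(\delta)$, and $\hat\zeta=\zeta(\tau)+O(\delta)$. Integrating \eqref{Z} up to $P$ and using \eqref{Gam} and \eqref{v}, we find
\begin{align}
\zeta(\tau+Ph)&=\Phi\zeta(\tau)-g\Gamma v+O(\delta)\nonumber\\
&=(1-g)\Phi\zeta(\tau)+O(\delta).\label{rec}
\end{align}
For large $k$, we have $g_0\le g<1$, where $g_0=\underline b/(c_0k)$.

\emph{Part 6: Proof of the claim.} Since $A^n=0$,
\[
\|\Phi^l\|\le C(1+l)^{n-1}\le C\binom{l+n-1}{n-1},\qquad l\ge0.
\]
The binomial series gives
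\begin{equation}\label{sum}
\sum_{l\ge0}(1-g_0)^l\|\Phi^l\|\le Cg_0^{-n}\le Ck^n.
\end{equation}
The factor $1-g$ in \eqref{rec} may differ between cycles, but it is a scalar in $[0,1-g_0]$. Iterating \eqref{rec} and using \eqref{sum}, we see that $\|\zeta\|+\delta$ grows by a factor of at most $Ck^n$ over a run of consecutive regular cycles, however long the run is.

The complete cycles in $[s,s'']$ consist of at most $N$ such runs and at most $N-1$ other cycles. They are followed by at most one incomplete cycle. We apply \eqref{crude} to all cycles that are not regular, and we start from $\zeta(s)=O(\delta)$, which holds by \eqref{init}. The result is
\[
\|\zeta(s'')\|\le Ck^{nN}\delta=Ck^{nN}2^{-k}\epsilon.
\]
On the other hand, \eqref{exit} and Lemma 1 give
\[
\|\zeta(s'')\|\ge\min\{\kappa_i,1/c_0\}\,\epsilon.
\]
These inequalities are incompatible for large $k$. There are finitely many followers, so one $k^*$ serves for all of them. This proves the claim.

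\emph{Part 7: Conclusion.} Let $p_i$ be the first index for which $k_{i,p_i}\ge k^*$ and the guess is correct for follower $i$. It exists because every guess recurs. Put
\[
\bar k=\max_ik_{i,p_i},\qquad\bar\nu=\min\{\nu^*,\delta_{\bar k}\}.
\]
The sequence $\delta_k$ decreases, so the claim applies to stage $p_i$ whenever $\sup_t\|\nu(t)\|\le\bar\nu$. Follower $i$ therefore never passes beyond that stage, and $|u_i|,|w_i|\le U_{\bar k}$.

Part 1 and Lemma 2, with $U=\max\{U_{\bar k},1/t_*\}$, bound $x$ uniformly on $[t_*,t_{\max})$. Part 2 bounds it on $[0,t_*]$. The state is bounded and there are finitely many stages, so $t_{\max}=\infty$. This proves statement 1. Statement 2 follows from Part 1 and \eqref{gamma}.

Finally, an event time $t$ is a tick of a stage of some level $k\le\bar k$. The time $t-h_k$ is the preceding tick or the start of that stage. Hence the follower has no event in $(t-h_k,t)$, and $h_k\ge h_{\bar k}$ gives statement 3. \eop

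Without a growth condition we still obtain a conditional result. It corresponds to the case in which the state remains in a compact approximation set.

\textbf{Corollary:} Let Assumptions 1 and 2 hold, let $\nu=0$, and let the $f_{i,m}$ be arbitrary smooth functions of $x$. Under the same controller, \eqref{perf} holds on $[0,t_{\max})$. If $x$ is bounded on this interval, then $t_{\max}=\infty$, the inputs are bounded, and the inter-event times of each follower have a positive lower bound.

\textbf{Proof:} The derivation of \eqref{perf} in Part 1 did not use Assumption 3. If $x$ is bounded, multiply the $f_{i,m}$ by a smooth compactly supported function that equals one near the trajectory. The modified plant satisfies Assumption 3 and has the same solution on $[0,t_{\max})$. By the theorem there are finitely many stages. Hence $t_{\max}=\infty$, and the remaining assertions carry over. \eop

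\textbf{Remark 3:} The time $T_0$ and the accuracies $\kappa_i$ are independent of the plant and the initial state. The constants $M$, $h_{\bar k}$ and $\bar\nu$ are not. Condition \eqref{scales} restricts only the tails of the sequences, but those tails decay extremely fast. If high levels are reached, the inputs can be very large and the sampling periods and noise margin very small. Rule \eqref{switch} also requires continuous monitoring of one scalar. We make no claim that the number of events is small.

\section{Illustrative Examples}
The following examples are verified analytically. We report no numerical simulation.

\textbf{Example 1:} The four second-order followers simulated in \cite{zhou} have $b_i=1$, $f_{i,1}=x_{i,1}/(1+x_{i,2}^2)$ and bounded $f_{i,2}$. The graph is fixed and rooted at the leader, whose output is $3\sin2t$. Since $|f_{i,1}|\le|y_i|$, Assumptions 1--3 hold. Without noise, any $T_0$ and $\kappa_i$ are therefore achieved from every initial state, with follower $i$ measuring only $\gamma_i$.

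\textbf{Example 2:} Take three followers on a directed ring, with $a_{10}=a_{13}=a_{21}=a_{32}=1$ and all other weights zero. Then
\[
H=\begin{bmatrix}2&0&-1\\-1&1&0\\0&-1&1\end{bmatrix},\qquad
H^{-1}=\begin{bmatrix}1&1&1\\1&2&1\\1&2&2\end{bmatrix}.
\]
For unknown constants $\theta$ and $b_i\ne0$, let
\begin{align*}
\dot x_{1,1}&=b_1u_1+\theta\ee^{x_{1,1}},\\
\dot x_{2,1}&=x_{2,2},\qquad\dot x_{2,2}=b_2u_2+\frac{\theta x_{2,2}^2}{\log(2+x_{2,2}^2)},\\
\dot x_{3,1}&=x_{3,2}+\theta\sin t,\qquad\dot x_{3,2}=x_{3,3},\\
\dot x_{3,3}&=b_3u_3+\theta\ee^{x_{3,1}}\big(x_{3,2}^2+|x_{3,3}|^{4/3}\big),
\end{align*}
and take the nonsmooth leader $y_0=|\sin t|$. Assumption 3 holds because $f_{2,2}=o(x_{2,2}^2)$, $2<3$ and $4/3<3/2$.

The only input that appears in $\dot\gamma_1$ or $\dot\gamma_2$ is $u_1$. Thus the map from $u$ to $\gamma$ has no vector relative degree, and follower 2 sees its neighbor's input before its own. Its effective gain in \eqref{schur} is $1$ when both other followers are at lower levels, and $1/2$ when both are at higher levels. With $\kappa_i=\kappa$ and no noise, the theorem gives $|y_i(t)-y_0(t)|\le5\kappa$ for all $t\ge T_0$ and every initial state.

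\section{Conclusion}
Under subcritical growth, on a directed graph uniformly rooted at the leader, one relative measurement per follower suffices for global event-triggered consensus with prescribed time and local accuracy. The followers need distinct labels or private randomness, but no model and no communication. The proof orders the followers by their current levels, which reduces the rest of the network to a positive scalar gain and a small error. We have not determined whether the levels can be lowered after a transient, whether identical deterministic controllers suffice, or whether noise of a fixed size can be tolerated from all initial states.

\end{document}
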